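# Last-iterate Convergence of Multiplicative Weights in Zero-Sum Games through Sign-Alternating Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative Weights Update (MWU) is the basic learning algorithm for zero-sum games, and the standard example of one whose last iterate does not converge. The known remedies change the update rule. Feng et al. (2024) showed that flipping the sign of the payoff matrix in every round destroys the convergence of optimistic MWU. We use the same mechanism constructively and show that step sizes alone repair MWU. If both players alternate between the steps $2\eta$ and $-\eta$ in opposite phase, unmodified MWU converges linearly in every zero-sum matrix game. Other schedules give bounds that are uniform over all games with at most $d$ actions per player, which constant-step optimistic MWU cannot do. One gives duality gap $O(\sqrt{\log d/T})$ at a prescribed time $T$, and another gives $O(\sqrt{\log d/\log t})$ at every time $t$. We also prove that steps of opposite signs are necessary.

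## 1 Introduction

Multiplicative weights has been a standard method for the problem

$$\max_{x\in\Delta_m}\min_{y\in\Delta_n}x^\top Ay \tag{Zero-Sum Game}$$

since Freund and Schapire (1999) showed that its time averages approximate an equilibrium. The iterates themselves behave differently. In games with a fully mixed equilibrium they drift to the boundary (Bailey and Piliouras, 2018), and the dynamics expand volume (Cheung and Piliouras, 2019).

Work on the *last iterate* has therefore turned to modified algorithms. Optimistic MWU (OMWU) and extra-gradient MWU converge (Daskalakis and Panageas, 2019; Mertikopoulos et al., 2019). OMWU converges linearly when the equilibrium is unique (Wei et al., 2021), and uniqueness has recently been removed, both for convergence (Orabona, 2026) and for the linear rate (arXiv:2612.48891).

The constants in such results must depend on the game. Cai et al. (2024) proved that OMWU with a small constant step has no last-iterate rate that is uniform even over $2\times2$ games, and conjectured that dynamic step sizes do not help. Uniform rates are known for Euclidean methods (Cai et al., 2022) and for methods that add regularization or averaging (Cen et al., 2021; Cai et al., 2025).

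Shugart and Altschuler (2025) discovered that *unconstrained* gradient descent-ascent needs no modification: it converges under time-varying, asymmetric and occasionally negative step sizes. To our knowledge, the corresponding problem for MWU has remained open:

*Can step sizes alone, chosen without knowledge of the game, make the last iterate of MWU converge in every zero-sum game?*

**Our contribution.** We answer this question affirmatively.

- If the two players never take steps of opposite signs, convergence to a unique fully mixed equilibrium fails from almost every initial point. See Theorem 3.1.
- One fixed schedule of period two gives linear convergence in every game, with no uniqueness or interiority assumption. See Theorem 3.2.
- Schedules with varying amplitudes give rates that are uniform over games and depend logarithmically on the dimension. See Theorems 3.3 and 3.4.

**Technical Comparison.** Our starting point is the periodic game $A_t=(-1)^tA$ of Feng et al. (2024). They compose the multiplicative updates over one period. The leading terms cancel, and the remainder drives OMWU to the boundary. For extra-gradient MWU they show that the KL-divergence decreases over each period. Playing $-A$ is the same as taking a negative step in $A$, so a schedule can create this cancellation in a fixed game. We choose the phases so that the remainder decreases the KL-divergence.

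The idea of out-of-phase negative steps is due to Shugart and Altschuler, whose bilinear analysis concerns linear dynamics. On the simplex the dynamics are nonlinear, and a negative step reverses the equilibrium inequalities for unused actions. We overcome this by showing that the signed combination of strategies seen during a period is still a probability vector. For the uniform rates, we use negative steps to erase a player's past gradients.

**Organization.** Section 2 gives the background and Section 3 the results. Section 4 outlines the proofs, which are completed in the appendices. Section 5 works out an example, and Section 6 treats other strategy sets.

## 2 Preliminaries

### 2.1 Game theory

Throughout, $A\in[-1,1]^{m\times n}$ has value $\mathrm{val}$, and $z=(x,y)\in\mathcal Z=\Delta_m\times\Delta_n$. The duality gap

$$\mathrm{Gap}(z)=\max_i(Ay)_i-\min_j(A^\top x)_j$$

lies in $[0,2]$, is $1$-Lipschitz in $\ell_1$, and vanishes exactly at equilibria. The KL-divergence between two profiles is the sum of the two players' divergences.

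**Proposition 2.1** (Goldman and Tucker, 1956). *Every matrix game has a strictly complementary equilibrium $(x^*,y^*)$. That is, $x_i^*=0$ if and only if $(Ay^*)_i<\mathrm{val}$, and $y_j^*=0$ if and only if $(A^\top x^*)_j>\mathrm{val}$.*

### 2.2 Learning dynamics in games

For a distribution $\pi$ and a vector $g$, let $\pi[g]$ be the distribution proportional to $(\pi_ie^{g_i})_i$. Note that $\pi[g][g']=\pi[g+g']$. A *schedule* is a sequence of real pairs $(\alpha_t,\beta_t)_{t\ge0}$ fixed in advance. The dynamics are

$$x^{t+1}=x^t[\alpha_tAy^t],\qquad y^{t+1}=y^t[-\beta_tA^\top x^t].\tag{MWU}$$

The initial point $z^0$ is fully mixed, and $D\ge1$ denotes a number such that all its entries are at least $e^{-D}$. For the uniform start one can take $D=\max\{1,\ln m,\ln n\}$.

### 2.3 Estimates for one update

**Lemma 2.2.** *Let $\|g\|_\infty\le1$, $\pi_s=\pi[sg]$, $\psi(s)=\ln\langle\pi,e^{sg}\rangle$ and $\sigma^2=\mathrm{Var}_\pi(g)$. Then:*

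- *(a) $e^{-2|s|}\pi\le\pi_s\le e^{2|s|}\pi$ entrywise.*
- *(b) $\psi(s)\le s\langle\pi,g\rangle+\frac{s^2}{2}\min\{1,e^{2|s|}\sigma^2\}$.*
- *(c) $\langle\pi_s-\pi,g\rangle\ge se^{-2s}\sigma^2$ for $s\ge0$.*
- *(d) $\|\pi_s-\pi\|_1\le|s|\min\{1,e^{|s|}\sigma\}$ and $\|d^2\pi_s/ds^2\|_1\le2$.*
- *(e) $\mathrm{KL}(\nu,\pi_s)-\mathrm{KL}(\nu,\pi)=\psi(s)-s\langle\nu,g\rangle$ whenever $\operatorname{supp}\nu\subseteq\operatorname{supp}\pi$.*

*Proof.* Parts (a) and (e) follow from the definition. We have $\psi'=\langle\pi_s,g\rangle$ and $\psi''=\min_c\langle\pi_s,(g-c)^2\rangle$. So $\psi''\le1$, and by (a) it is within a factor $e^{2|s|}$ of $\sigma^2$. Integration gives (b) and (c). Finally, $\pi_s'=\pi_s(g-\psi')$ and $\pi_s''=\pi_s((g-\psi')^2-\psi'')$ have $\ell_1$ norms at most $\sqrt{\psi''}$ and $2\psi''$, which gives (d). ∎

Parts (b) and (e) yield the usual inequality

$$s\langle\nu-\pi,g\rangle\le\mathrm{KL}(\nu,\pi)-\mathrm{KL}(\nu,\pi_s)+s^2/2.\tag{1}$$

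## 3 Main Results

We begin with the schedules that cannot work.

**Theorem 3.1.** *Let $m,n\ge2$, and suppose that $A$ has a unique equilibrium, which is fully mixed. Consider schedules with $\alpha_t\beta_t\ge0$ for all $t$.*

1. *For each such schedule, the initial points from which (MWU) converges to the equilibrium form a null set.*
2. *For each nonempty open set $\mathcal U$ of initial points there is $c>0$ such that, for every such schedule and every $T$, some $z^0\in\mathcal U$ has $\mathrm{Gap}(z^T)>c$.*

This covers all positive schedules, all schedules with $\alpha_t=\beta_t$, and all schedules in which the players take turns. A small departure from this class changes the outcome.

**Theorem 3.2.** *Let $0<\eta\le1/20$ and*

$$(\alpha_t,\beta_t)=\begin{cases}(2\eta,-\eta),&t\text{ even},\\(-\eta,2\eta),&t\text{ odd}.\end{cases}\tag{2}$$

*For every $A$ and every fully mixed $z^0$, (MWU) converges to a strictly complementary equilibrium $\bar z$. Moreover, $\|z^t-\bar z\|_1\le C\rho^t$ for some $C$ and $\rho<1$ depending on $A$, $\eta$ and $z^0$.*

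Thus plain MWU converges linearly in the same generality as OMWU. The next two results have no game-dependent constants.

**Theorem 3.3.**

1. *For every $T\ge1$ there is a schedule, depending only on $T$ and $D$, such that $\mathrm{Gap}(z^T)\le24\sqrt{D/T}$ for every $A$.*
2. *There is a schedule, depending only on $D$, such that $\mathrm{Gap}(z^t)\le C\sqrt{D/t}\,\ln t$ for every $A$ and every even $t\ge2$. The constant $C$ is absolute.*

The first bound is the classical rate of the *averaged* iterates of MWU, now attained by the last iterate. These schedules make large excursions at odd times. The excursions can be avoided at the cost of a slower rate.

**Theorem 3.4.** *There are a single schedule, with $\alpha_t,\beta_t\to0$, and an absolute constant $C$ such that, for all $m$, $n$, $A$ and $z^0$,*

$$\mathrm{Gap}(z^t)\le C\sqrt{D/\ln t}\qquad\text{for every }t\ge2.$$

This is the kind of guarantee that Cai et al. (2024) rule out for constant-step OMWU. It also transfers to the optimistic update $x^{t+1}=x^t[\alpha_t(2Ay^t-Ay^{t-1})]$, with the analogous rule for $y$. Indeed, that update reduces to (MWU) when a step $(0,0)$ is inserted before each step. Their obstruction therefore does not survive signed dynamic steps. We do not decide their conjecture for positive steps.

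## 4 Outline of the Proof

### 4.1 Proof of Theorem 3.1

We measure volume in the coordinates $u_i=\ln(x_i/x_m)$, $i<m$, and $v_j=\ln(y_j/y_n)$, $j<n$. The following is the volume argument of Cheung and Piliouras (2019), in a form that holds for steps of any size.

**Proposition 4.1.** *If $\alpha\beta\ge0$, one step of (MWU) is injective and does not decrease volume.*

The sets $\{\mathrm{Gap}\le c\}$ have small volume for small $c$, so few initial points can be mapped into them.

### 4.2 Proof of Theorem 3.2

The first step of (2) sends $z=(x,y)$ to $x'=x[2\eta Ay]$ and $y'=y[\eta A^\top x]$. Put

$$w(z)=(p,q)=(2x'-x,\;2y-y').$$

The map over one period is then

$$\mathcal G(z)=\big(x[\eta Aq],\;y[-\eta A^\top p]\big).$$

Let $V(z)=\mathrm{Var}_x(Ay)+\mathrm{Var}_y(A^\top x)$.

**Proposition 4.2.** *For every $z\in\mathcal Z$ we have $w(z)\in\mathcal Z$ and $z/2\le w(z)\le2z$. If $z^\circ=(x^\circ,y^\circ)\in\mathcal Z$ has support contained in that of $z$, then*

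$$\mathrm{KL}(z^\circ,\mathcal G(z))\le\mathrm{KL}(z^\circ,z)-\frac{\eta^2}{6}V(z)+\eta\big(p^\top Ay^\circ-x^{\circ\top}Aq\big).\tag{3}$$

Because $p$ and $q$ are distributions, the last term is nonpositive whenever $z^\circ$ is an equilibrium, even one on the boundary. Applying (3) to many equilibria at once shows that there is only one limit point.

**Proposition 4.3.** *The sequence $z^{2k}$ converges to an equilibrium $\bar z$.*

The remaining difficulty is an unused action that ties with the best response at $\bar z$, since its probability might decay slowly. We use the zero-sum structure to exclude such actions.

**Proposition 4.4.** *The limit $\bar z$ is strictly complementary, and $z^{2k}\to\bar z$ geometrically.*

### 4.3 Proofs of Theorems 3.3 and 3.4

The two steps $(0,B),(\eta,-B)$ act as follows:

$$(x,y)\longmapsto(x,\hat y)\longmapsto(x[\eta A\hat y],\,y),\qquad\hat y=y[-BA^\top x].\tag{4}$$

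The second player returns exactly to $y$, because both of her updates use the same $x$. For large $B$, the first player has taken a step against an approximate best response. So MWU can simulate descent against best responses, as in Lockhart et al. (2019), for each player separately. Theorem 3.3 then follows from the last-iterate technique of Zamani and Glineur (2023), which Liu and Zhou (2024) extended to mirror descent.

For Theorem 3.4, set

$$S_k=\ln k,\qquad\gamma_k=k^{-3/4},\qquad h_k=k^{-1/2},\qquad a_k=S_k\gamma_k/h_k.$$

Block $k\ge1$ consists of the three steps

$$(0,\;\gamma_k+h_k),\qquad(a_k,\;-h_k),\qquad(S_{k+1}-S_k-a_k,\;0).\tag{5}$$

**Proposition 4.5.** *The profile $(x_k,y_k)$ at the start of block $k$ satisfies*

$$y_{k+1}=y_k[-\gamma_kA^\top x_k],\qquad x_k=x^0[e_k+S_kAy_k],$$

*where $e_1=0$ and $\|e_{k+1}-e_k\|_\infty\le2k^{-5/4}\ln k$.*

Up to a bounded error, the first player has forgotten the past and plays a smoothed best response to $y_k$. The second player therefore descends on a slowly changing smoothed objective, in the sense of Nesterov (2005).

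## 5 Example

In matching pennies, $A=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, one step is

$$u^+=u+2\alpha\tanh(v/2),\qquad v^+=v-2\beta\tanh(u/2).$$

Under (2), the Jacobian of the period map at the equilibrium is

$$\begin{pmatrix}1&-\eta\\-2\eta&1\end{pmatrix}\begin{pmatrix}1&2\eta\\\eta&1\end{pmatrix}=\begin{pmatrix}1-\eta^2&\eta\\-\eta&1-4\eta^2\end{pmatrix}.$$

Its eigenvalues have modulus $1-2\eta^2<1$. If the players use the same two steps *in phase*, the modulus is $\sqrt{(1+4\eta^2)(1+\eta^2)}>1$. The phase alone separates convergence from divergence.

The example also shows that period two is the shortest possible. Constant schedules with $\alpha\beta\ge0$ fail by Theorem 3.1. If $\alpha>0>\beta$, then $|u|$ and $|v|$ increase on the invariant quadrant $u,v>0$. If $\alpha<0<\beta$, the same holds on $u>0>v$.

## 6 Games beyond the simplex

Theorem 3.3 does not depend on the entropy. Let $X,Y$ be compact convex sets with $|\langle x,Ay\rangle|\le1$. Let $h_X,h_Y$ be continuous regularizers whose values range over intervals of length at most $D$. Assume they are $1$-strongly convex in norms for which $\|Ay\|_*,\|A^\top x\|_*\le1$. Consider

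$$x^t=\nabla h_X^*\Big(\sum_{s<t}\alpha_sAy^s\Big),\qquad y^t=\nabla h_Y^*\Big(-\sum_{s<t}\beta_sA^\top x^s\Big).$$

**Proposition 6.1.** *Theorem 3.3 holds for these dynamics, with the same schedules and constants.*

*Proof.* The cancellation (4) is unchanged. In Appendix C, replace KL by $F(\nu,u)=h(\nu)+h^*(u)-\langle\nu,u\rangle$. This function is nonnegative, convex in $\nu$, zero at $\nu=\nabla h^*(u)$, and at most $D$ at $u=0$. It grows by at most $2\eta$ in a step of size $\eta$, and it satisfies (1) because $h^*$ is $1$-smooth. Also, $\hat y$ minimizes $B\langle x,Ay\rangle+F(y,v)$, where $v$ is the second player's dual vector. Appendix C uses no other property. ∎

This includes matrix multiplicative weights in quantum zero-sum games.

## 7 Conclusion

The last-iterate failure of MWU can be removed by its step sizes alone, and steps of opposite signs are necessary for this. Our guarantees concern self-play, and we claim no regret bound against an adversary.

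We have not determined the optimal uniform rates. Methods that change the update reach $\tilde O(1/T)$ (Cen et al., 2021; Cai et al., 2025), and it is open whether a schedule can match them. It is also open whether the rate in Theorem 3.4 can be made polynomial.

---

# Supplementary Material

## A Proof of Theorem 3.1

*Proof of Proposition 4.1.* Suppose that $(x,y)$ and $(\tilde x,\tilde y)$ have the same image, and put $\tau=(x-\tilde x)^\top A(y-\tilde y)$. The vector $\ln x-\ln\tilde x+\alpha A(y-\tilde y)$ is constant. Pairing it with $x-\tilde x$, and arguing likewise for $y$, gives

$$J_x:=\langle x-\tilde x,\ln x-\ln\tilde x\rangle=-\alpha\tau,\qquad J_y:=\langle y-\tilde y,\ln y-\ln\tilde y\rangle=\beta\tau.$$

Both numbers are nonnegative, while $J_xJ_y=-\alpha\beta\tau^2\le0$. So one vanishes, which means $x=\tilde x$ or $y=\tilde y$. Then $\tau=0$ and both vanish. This proves injectivity.

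Let $\tilde A_{ij}=A_{ij}-A_{mj}-A_{in}+A_{mn}$ for $i<m$ and $j<n$. Let $\Sigma_x=(x_i\delta_{ii'}-x_ix_{i'})_{i,i'<m}$, and define $\Sigma_y$ similarly. Both are positive definite. The Jacobian determinant in the coordinates $(u,v)$ is

$$\det\begin{pmatrix}I&\alpha\tilde A\Sigma_y\\-\beta\tilde A^\top\Sigma_x&I\end{pmatrix}=\det\big(I+\alpha\beta\,\Sigma_x^{1/2}\tilde A\Sigma_y\tilde A^\top\Sigma_x^{1/2}\big)\ge1.$$

The change-of-variables formula completes the proof. ∎

*Proof of Theorem 3.1.* Let $\omega(c)$ be the volume of $\{\mathrm{Gap}\le c\}$. By compactness these sets shrink to the fully mixed equilibrium, so $\omega(c)\to0$ as $c\to0$. By Proposition 4.1, the set

$$E_T(c)=\{z^0:\mathrm{Gap}(z^T)\le c\}$$

has volume at most $\omega(c)$. Choosing $\omega(c)<\mathrm{vol}(\mathcal U)$ proves part 2.

For part 1, every initial point that converges to the equilibrium lies in the increasing union $\bigcup_T\bigcap_{t\ge T}E_t(c)$. This union has volume at most $\omega(c)$, and $c>0$ is arbitrary. ∎

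## B Proof of Theorem 3.2

### B.1 Proof of Proposition 4.2

By Lemma 2.2(a), $x'$ is entrywise within a factor $e^{0.2}$ of $x$, and $y'$ is within a factor $e^{0.1}$ of $y$. Hence $z/2\le w(z)\le2z$. Since $p$ and $q$ each sum to one, $w(z)\in\mathcal Z$.

Write $\sigma_x^2=\mathrm{Var}_x(Ay)$ and $\sigma_y^2=\mathrm{Var}_y(A^\top x)$. We have $p-x=2(x'-x)$ and $q-y=-(y'-y)$. Lemma 2.2(c) gives

$$p^\top Ay\ge x^\top Ay+3.2\,\eta\sigma_x^2,\qquad x^\top Aq\le x^\top Ay-0.9\,\eta\sigma_y^2.$$

Lemma 2.2(d) gives $\|p-x\|_1\le0.23\sigma_x$ and $\|q-y\|_1\le0.06\sigma_y$. By the triangle inequality for standard deviations,

$$\mathrm{Var}_x(Aq)+\mathrm{Var}_y(A^\top p)\le(\sigma_x+0.06\sigma_y)^2+(\sigma_y+0.23\sigma_x)^2\le1.35\sigma_x^2+1.3\sigma_y^2.$$

Now apply Lemma 2.2(b), using $e^{2\eta}/2\le0.56$:

$$\begin{aligned}\ln\langle x,e^{\eta Aq}\rangle+\ln\langle y,e^{-\eta A^\top p}\rangle&\le\eta^2\big(-3.2\sigma_x^2-0.9\sigma_y^2+0.56(1.35\sigma_x^2+1.3\sigma_y^2)\big)\\&\le-\frac{\eta^2}{6}V(z).\end{aligned}$$

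Lemma 2.2(e) turns this into (3). ∎

### B.2 Proof of Proposition 4.3

Subtracting a constant from all entries of $A$ changes neither the trajectory nor (3). We may therefore assume $\mathrm{val}=0$. Define the skew-symmetric map

$$Mz=(Ay,-A^\top x).$$

A point $z\in\mathcal Z$ is an equilibrium exactly when $Mz\le0$. The last term of (3) equals $\eta\langle w(z),Mz^\circ\rangle$.

Fix $z^*$ from Proposition 2.1. Let $P$ be its support and $O$ the set of remaining coordinates, so that $(Mz^*)_P=0$ and $(Mz^*)_O<0$. Put

$$W=\{\xi:\ \xi_O=0,\ (M\xi)_P=0,\ \text{each player's block of }\xi\text{ sums to }0\},\qquad L=z^*+W.$$

All points of $L$ near $z^*$ are equilibria. We also use the following fact.

**(F)** *If $\zeta_O=0$ and $(M\zeta)_P$ is constant on each player's block, then $(M\zeta)_P=0$.*

Indeed, for $\zeta=(\zeta_x,\zeta_y)$ the first constant equals $x^{*\top}A\zeta_y$. This is zero because $A^\top x^*$ vanishes on the support of $y^*$. The second block is symmetric.

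Write $z_k=z^{2k}$, $w_k=w(z_k)$ and $\mu_k=\sum_{i\in O}z_{k,i}$. Apply (3) with $z^\circ=z^*$ and sum over $k$, using $w_k\ge z_k/2$. This shows that $\mathrm{KL}(z^*,z_k)$ is bounded and that

$$\sum_kV(z_k)<\infty,\qquad\sum_k\mu_k<\infty.\tag{6}$$

Every limit point therefore has support exactly $P$ and satisfies $V=0$. By (F), it lies in $L$.

Let $\bar z$ and $\tilde z$ be limit points. For each equilibrium $z^\circ\in L$, the sequence $\mathrm{KL}(z^\circ,z_k)$ is nonincreasing. Hence

$$\sum_{i\in P}z_i^\circ(\ln\bar z_i-\ln\tilde z_i)=0.$$

Take $z^\circ=z^*$ and $z^\circ=z^*+\theta(\bar z-\tilde z)$ with $\theta>0$ small, and subtract. We get $\sum_{i\in P}(\bar z_i-\tilde z_i)(\ln\bar z_i-\ln\tilde z_i)=0$, so $\bar z=\tilde z$. Thus $z_k\to\bar z$.

Let $\bar z+\xi_k$ be the orthogonal projection of $z_k$ onto $L$, and let $d_k=\mathrm{dist}(z_k,L)$. Then $\xi_k\in W$, and both $\xi_k$ and $d_k$ tend to zero. From now on we discard finitely many indices when needed, and constants may depend on the game and the trajectory. In particular, $\bar z+\xi_k\in\mathcal Z$.

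The map $w$ and the two log-normalizers in $\mathcal G$ are smooth on $\mathcal Z$. On $L\cap\mathcal Z$, the map $w$ is the identity and the log-normalizers vanish. Therefore, for every coordinate $i$,

$$\ln z_{k+1,i}-\ln z_{k,i}=\eta(M\bar z)_i+\eta(M\xi_k)_i+O(d_k).\tag{7}$$

For $i\in O$ we have $z_{k,i}\to0$, so (7) forces $(M\bar z)_i\le0$. Hence $\bar z$ is an equilibrium. ∎

### B.3 Proof of Proposition 4.4

We separate the motion transverse to $L$ from the motion along $L$. A related decomposition is used for OMWU in arXiv:2612.48891.

**Step 1: transverse motion.** The face $\mathcal F=\{z\in\mathcal Z:z_O=0\}$ is invariant under $\mathcal G$ and $w$. On its tangent space, consider the linear map that sends $\zeta$ to $(M\zeta)_P$ with the two block means removed. By (F), its kernel is $W$. The coordinates in $P$ are bounded below near $\bar z$, so

$$V(z)\ge c\,\mathrm{dist}(z,L)^2\qquad\text{for }z\in\mathcal F\text{ near }\bar z.$$

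For such $z$, let $E(z)=\min_{\pi\in L\cap\mathcal Z}\mathrm{KL}(\pi,z)$. This is within constant factors of $\mathrm{dist}(z,L)^2$. The lower bound is Pinsker's inequality, and the upper bound follows from $\mathrm{KL}\le\chi^2$ at the orthogonal projection.

For $\pi\in L$ and $z\in\mathcal F$ we have $\langle w(z),M\pi\rangle=0$. So (3) gives $E(\mathcal G(z))\le(1-c')E(z)$ with $c'>0$. Since $\bar z$ is a fixed point of $\mathcal G$, there is an integer $\ell$ such that

$$\mathrm{dist}(\mathcal G^\ell(z),L)\le\tfrac12\mathrm{dist}(z,L)$$

for all $z\in\mathcal F$ close enough to $\bar z$. The point $z_k$ is within $O(\mu_k)$ of $\mathcal F$, and $\mathcal G^\ell$ is Lipschitz. Consequently,

$$d_{k+\ell}\le\tfrac12d_k+C\mu_k.\tag{8}$$

Together with (6), this gives $\sum_kd_k<\infty$.

**Step 2: motion along $L$.** For $i\in O$, set

$$R_{k,i}=\eta\sum_{l\ge k}w_{l,i}\ge0,\qquad r_k=\sum_{i\in O}R_{k,i}.$$

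By (6) and $w_l\le2z_l$, we have $r_k\to0$. For $\xi\in W$ the normalizers cancel, and skew-symmetry gives

$$\langle\xi,\ln z_{l+1}-\ln z_l\rangle=\eta\langle\xi,Mw_l\rangle=-\eta\sum_{i\in O}(M\xi)_iw_{l,i}.$$

Sum over $l\ge k$ and expand the logarithm at $\bar z$. With the inner product $\langle\xi,\zeta\rangle_{\bar z}=\sum_{i\in P}\xi_i\zeta_i/\bar z_i$ on $W$, we obtain

$$\langle\xi,\xi_k\rangle_{\bar z}=\sum_{i\in O}(M\xi)_iR_{k,i}+O\big(\|\xi\|(d_k+\|\xi_k\|^2)\big).\tag{9}$$

Taking $\xi=\xi_k$ and using $\xi_k\to0$ yields

$$\|\xi_k\|\le C(r_k+d_k).\tag{10}$$

**Step 3: strict complementarity.** Let $O_0=\{i\in O:(M\bar z)_i=0\}$. For $i\in O\setminus O_0$, equation (7) shows that $z_{k,i}$, and hence $R_{k,i}$, decays geometrically.

Suppose $O_0\ne\emptyset$. Put

$$\Xi_k=\sum_{l<k}\xi_l,\qquad\varepsilon_k=1+\sum_{l<k}r_l^2.$$

Summing (7) gives

$$\eta(M\Xi_k)_i=\ln z_{k,i}+O(1)\longrightarrow-\infty\qquad(i\in O_0).\tag{11}$$

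Summing (9) and using (10) gives, uniformly in $\xi\in W$,

$$\langle\xi,\Xi_k\rangle_{\bar z}=\sum_{i\in O_0}(M\xi)_i\sum_{l<k}R_{l,i}+O(\|\xi\|\varepsilon_k).\tag{12}$$

First take $\xi=\Xi_k$. By (11), the sum on the right is nonpositive for large $k$. Hence $\|\Xi_k\|\le C\varepsilon_k$.

Next take $\xi=\bar z-z^*$. For $i\in O_0$ we have $(M\xi)_i=-(Mz^*)_i>0$, so (12) gives

$$\sum_{l<k}r_l\le C(\|\Xi_k\|+\varepsilon_k)\le C'\Big(1+\sum_{l<k}r_l^2\Big).$$

Since $r_l\to0$, this forces $\sum_lr_l<\infty$. Then $\varepsilon_k$ and $\Xi_k$ are bounded, contradicting (11). So $O_0=\emptyset$, and $\bar z$ is strictly complementary.

**Step 4: the rate.** Now $\mu_k$ and $r_k$ decay geometrically. By (8) so does $d_k$, and by (10) so does $\xi_k$. Finally, $\|z_k-\bar z\|\le\|\xi_k\|+d_k$. ∎

The first step of (2) is a Lipschitz map that fixes $\bar z$, so the odd iterates converge at the same rate. This proves Theorem 3.2.

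## C Proof of Theorem 3.3

Given positive numbers $\eta_k$, define

$$D_k=D+2\sum_{l\le k}\eta_l,\qquad B_k=2D_k/\eta_k.$$

Block $k\ge1$ consists of the four steps

$$(0,B_k),\qquad(\eta_k,-B_k),\qquad(B_k,0),\qquad(-B_k,\eta_k).$$

Let $(x_k,y_k)$ be the profile at its start. By (4), the profile is $(x_{k+1},y_k)$ after two steps and $(x_{k+1},y_{k+1})$ after four, where

$$\begin{aligned}x_{k+1}&=x_k[\eta_kA\hat y_k],&\hat y_k&=y_k[-B_kA^\top x_k],\\y_{k+1}&=y_k[-\eta_kA^\top\hat x_k],&\hat x_k&=x_{k+1}[B_kAy_k].\end{aligned}$$

By Lemma 2.2(a), all entries of $y_k$ and $x_{k+1}$ are at least $e^{-D_k}$.

The gap is the sum of the nonnegative convex functions $f(x)=\mathrm{val}-\min_j(A^\top x)_j$ and $\max_i(Ay)_i-\mathrm{val}$. We bound the first. The argument for the second is symmetric.

**One block.** The point $\hat y_k$ minimizes $B_kx_k^\top Ay+\mathrm{KL}(y,y_k)$. Comparison with a best response gives

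$$x_k^\top A\hat y_k\le\mathrm{val}-f(x_k)+D_k/B_k=\mathrm{val}-f(x_k)+\eta_k/2.$$

Also $\nu^\top A\hat y_k\ge\mathrm{val}-f(\nu)$ for every $\nu\in\Delta_m$. So (1) implies

$$\eta_k\big(f(x_k)-f(\nu)\big)\le\mathrm{KL}(\nu,x_k)-\mathrm{KL}(\nu,x_{k+1})+\eta_k^2.\tag{13}$$

**The last iterate.** We use the moving comparator of Zamani and Glineur. Fix $N$. Block $N$ is needed only in the analysis. Let $H_k=\sum_{l=k}^N\eta_l$, with $H_{N+1}=0$, and define the nondecreasing weights

$$c_k=1/H_{k+1}\quad(0\le k<N),\qquad c_N=c_{N-1}.$$

Let $\nu_0$ be an optimal strategy, and define $\nu_k\in\Delta_m$ by

$$c_k\nu_k=c_{k-1}\nu_{k-1}+(c_k-c_{k-1})x_k.$$

Convexity gives

$$c_k\mathrm{KL}(\nu_k,x_k)\le c_{k-1}\mathrm{KL}(\nu_{k-1},x_k),\qquad c_kf(\nu_k)\le\sum_{l=1}^k(c_l-c_{l-1})f(x_l).$$

Apply (13) with $\nu=\nu_k$, multiply by $c_k$, and sum over $1\le k\le N$. The KL terms telescope to at most $c_0D$. On the left, the coefficient of $f(x_l)$ is

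$$c_l\eta_l-(c_l-c_{l-1})H_l=c_{l-1}H_l-c_lH_{l+1},$$

which is $0$ for $l<N$ and $1$ for $l=N$. Therefore

$$f(x_N)\le\frac{D}{H_1}+\sum_{k<N}\frac{\eta_k^2}{H_{k+1}}+\eta_N.\tag{14}$$

**Part 1.** Take $N=\lfloor T/4\rfloor+1$, $\theta=\sqrt D\,N^{-3/2}$ and $\eta_k=\theta(N+1-k)$. Run $N-1$ blocks and use $(0,0)$ for the remaining steps, of which there are at most three. With $r=N+1-k\ge2$,

$$\eta_k^2/H_{k+1}=2\theta r/(r-1)\le4\theta.$$

So (14) gives $f(x_N)\le2D/(\theta N^2)+4\theta N=6\sqrt{D/N}$. Adding the bound for $y_N$ and using $N\ge T/4$ gives $\mathrm{Gap}(z^T)\le24\sqrt{D/T}$.

**Part 2.** Take $\eta_k=\sqrt{D/k}$. For every $N$ we have $H_{k+1}\ge(N-k)\sqrt{D/N}$, and

$$\sum_{k<N}\frac1{k(N-k)}\le\frac{2(1+\ln N)}N.$$

So (14) gives $f(x_N)\le(4+2\ln N)\sqrt{D/N}$. At an even time $t$ the profile is $(x_k,y_k)$ or $(x_{k+1},y_k)$ with $k=\lfloor t/4\rfloor+1$, and the claim follows. ∎

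## D Proof of Theorem 3.4

In this appendix, $C$ denotes absolute constants. All steps in (5) tend to zero.

*Proof of Proposition 4.5.* Let $y(s)=y_k[-sA^\top x_k]$. Both updates of the second player in block $k$ use $x_k$. So she moves to $y(\gamma_k+h_k)$ and then to $y_{k+1}=y(\gamma_k)$. The first player ends the block at

$$x_{k+1}=x_k\big[a_kAy(\gamma_k+h_k)+(S_{k+1}-S_k-a_k)Ay(\gamma_k)\big].$$

Since $S_1=0$, the claimed form of $x_k$ holds by induction with $e_1=0$ and

$$e_{k+1}-e_k=A\Big(a_k\big(y(\gamma_k+h_k)-y(\gamma_k)\big)+S_k\big(y(0)-y(\gamma_k)\big)\Big).$$

Expand at $s=\gamma_k$. The first-order terms cancel because $a_kh_k=S_k\gamma_k$. By Lemma 2.2(d), the remainder has norm at most $a_kh_k^2+S_k\gamma_k^2\le2k^{-5/4}\ln k$. ∎

In particular, $\|e_k\|_\infty\le C$.

**Step 1: the smoothed objective.** For $k\ge2$, define

$$\Phi_k(y)=\frac1{S_k}\ln\langle x^0,e^{e_k+S_kAy}\rangle=\max_{x\in\Delta_m}\Big\{x^\top Ay+\frac{\langle x,e_k\rangle-\mathrm{KL}(x,x^0)}{S_k}\Big\}.\tag{15}$$

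At $y=y_k$ the maximizer is $x_k$, and

$$\Phi_k(y)-\Phi_k(y_k)=S_k^{-1}\ln\langle x_k,e^{S_kA(y-y_k)}\rangle.$$

Jensen's inequality and Lemma 2.2(b) give

$$0\le\Phi_k(y)-\Phi_k(y_k)-x_k^\top A(y-y_k)\le\frac{S_k}2\|y-y_k\|_1^2.\tag{16}$$

Since $0\le\mathrm{KL}(x,x^0)\le D$, formula (15) also gives, for all $y$,

$$|\Phi_{k+1}(y)-\Phi_k(y)|\le\frac{\|e_{k+1}-e_k\|_\infty}{S_{k+1}}+(C+D)\Big(\frac1{S_k}-\frac1{S_{k+1}}\Big)\le\frac{CD}{k\ln^2k}.\tag{17}$$

**Step 2: tracking its minimum.** Fix $\nu\in\Delta_n$ and put $\delta_k=\Phi_k(y_k)-\Phi_k(\nu)$. By Lemma 2.2(c) and (d), we have $x_k^\top A(y_{k+1}-y_k)\le0$ and $\|y_{k+1}-y_k\|_1\le\gamma_k$. So (16) and (17) imply

$$\delta_{k+1}\le\delta_k+\frac{CD}{k\ln^2k}.\tag{18}$$

The lower bound in (16) gives $\delta_k\le x_k^\top A(y_k-\nu)$. Hence, by (1),

$$\sum_{k=2}^K\gamma_k\delta_k\le\mathrm{KL}(\nu,y_2)+\frac12\sum_k\gamma_k^2\le CD.$$

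Let $\Gamma_K=\sum_{k=2}^K\gamma_k$, which lies between $K^{1/4}/2$ and $4K^{1/4}$. Use (18) to compare $\delta_K$ with each earlier $\delta_k$. This gives

$$\Gamma_K\delta_K\le CD+CD\sum_{l=2}^{K-1}\frac{\Gamma_l}{l\ln^2l}\le\frac{CDK^{1/4}}{\ln^2K}.$$

The constants do not depend on $\nu$, so

$$\Phi_K(y_K)-\min_{\Delta_n}\Phi_K\le CD/S_K^2.\tag{19}$$

**Step 3: the gap.** Given $t\ge2$, choose $K$ with $3(K-1)\le t<3K$. If $\ln K<D$, then $\ln t\le3D$ and the theorem follows from $\mathrm{Gap}\le2$. So assume $S_K\ge D$.

Since $x_K$ is the maximizer in (15),

$$\max_i(Ay_K)_i-x_K^\top Ay_K\le CD/S_K\le C\sqrt{D/S_K}.$$

Next let $y\in\Delta_n$ and $\lambda=\sqrt D\,S_K^{-3/2}\le1$. Apply (16) and (19) at the point $y_K+\lambda(y-y_K)$ to get

$$x_K^\top A(y_K-y)\le\frac{CD}{\lambda S_K^2}+2S_K\lambda\le C\sqrt{D/S_K}.$$

Maximizing over $y$ and adding the two bounds gives $\mathrm{Gap}(x_K,y_K)\le C\sqrt{D/\ln K}$.

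By Lemma 2.2(d), the iterate $z^t$ is within $\ell_1$ distance $a_K+\gamma_K+h_K\le C/\sqrt{\ln K}$ of $(x_K,y_K)$. Since the gap is $1$-Lipschitz and $\ln t\le3\ln K$, we conclude that $\mathrm{Gap}(z^t)\le C\sqrt{D/\ln t}$. ∎
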